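# Global solution of the learning problem for nonlocal regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex bilevel problem of learning the weight of a nonlocal regularization operator is considered for translation invariant linear inverse problems on a periodic grid with $n$ points. It is shown that a weight which is globally optimal up to a factor $1+\varepsilon$ can be found by solving $n^{\mathrm{poly}(1/\varepsilon)}$ convex problems, provided that signal and noise are uncorrelated. A closely related estimate holds for arbitrary data. The exponent is independent of the forward operator, the noise level, and the admissible set. Moreover, $m$ training signals determine such a weight up to an additional error of order $(\log n)/m$. Lower bounds show that this remainder is optimal, that the form of the running time cannot be improved under the exponential time hypothesis, and that for general linear forward operators even approximation within a factor $2^n$ is NP-hard. The main tool is a sampling theorem for the symbols of nonlocal energies, which is proved by maximizing entropy on all scales.

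## 1 Introduction

This work is concerned with choosing a nonlocal regularization term for which the reconstruction error is globally minimal. Let $G$ be a periodic grid $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_N}$ with $n\ge2$ points. A *weight* is an even function $\sigma\colon G\to[0,\infty)$. For a linear forward operator $S$ on $\mathbb R^G$ and a measurement $y$, we denote by $u_\sigma(y)$ the solution of least norm to

$$
\min_{u\in\mathbb R^G}\ \|Su-y\|^2+|u|_\sigma^2,\qquad |u|_\sigma^2:=\frac12\sum_{x,h\in G}\sigma(h)\,|u(x+h)-u(x)|^2. \tag{P($\sigma$)}
$$

All norms are Euclidean. Multiples of $\sigma(h)=|h|^{-N-2s}$, $h\ne0$, give the discrete Sobolev seminorms of order $s$.

**The learning problem.** Holler and Kunisch [HK] proposed to determine the weight from data. Let $(u^\dagger,y_\delta)$ be a random pair with finite second moments, for instance one that is uniformly distributed on a training set. We consider

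$$
\min_{\sigma\in W_{ad}}\ F(\sigma):=\mathbb E\|u_\sigma(y_\delta)-u^\dagger\|^2+R(\sigma). \tag{BP}
$$

Here $W_{ad}$ is a nonempty compact convex set of weights, and $R\colon W_{ad}\to[0,\infty)$ is convex and continuous. This covers distance dependent weights with pointwise bounds, and the penalties used in [HK].

In [HK], existence of solutions and optimality systems are established in function spaces, and stationary weights are computed. Two questions remain. First, (BP) is nonconvex and may have of the order of $n$ unknowns, and a stationary weight can be arbitrarily worse than the best one. Can the best one be found? Second, the experiments in [HK] improve with the size of the training set. How much data is needed to learn that many unknowns?

**Main results.** We answer both questions when $S^*S$ commutes with translations. Let

$$
B(\sigma):=\mathbb E\|u_\sigma(Su^\dagger)-u^\dagger\|^2
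$$

be the error for exact data. Theorem 3.4 gives a randomized method which solves $n^{O(\varepsilon^{-4}\log^2(2/\varepsilon))}$ convex problems and returns $\hat\sigma\in W_{ad}$ with

$$
F(\hat\sigma)^{1/2}\le\min_{\sigma\in W_{ad}}\big(F(\sigma)^{1/2}+\varepsilon B(\sigma)^{1/2}\big),
$$

up to a tolerance which enters the cost only polylogarithmically. If signal and noise are uncorrelated, then $B\le F$, so that $\hat\sigma$ is globally optimal up to the factor $(1+\varepsilon)^2$. The constant in the exponent is absolute. The result therefore does not deteriorate for small noise or for severely ill-posed problems.

Theorem 3.6 shows that learning from $m$ signals costs only an additional error $C_\varepsilon(\log n)/m$, whatever their distribution in the unit ball. This is optimal, and it fails if the weights may change sign.

These are complexity results. The constants are large, and no claim about practical performance is made. Nonperiodic boundary conditions are not treated.

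Section 2 contains the sampling theorem on which everything rests. Section 3 applies it to (BP). In Section 4 we prove that an exponent polynomial in $1/\varepsilon$ is unavoidable and that the assumption on $S$ cannot be dropped.

**Related work.** Regularization functionals were learned from examples in [HT], and the bilevel formulation was analyzed in [KP]. Nonlocal models are studied in [HK, DDM, DFKS, MPG]. These papers address existence, limits of parameters, optimality conditions, and local solvers.

Global solutions are known when the regularizer is unconstrained, namely for spectral filters [CCO] and for arbitrary quadratic penalties [ADLRS]. In general the resulting operators are not nonlocal energies, and constraints on the weight cannot be imposed. Sharma [Sh] shows that one ridge parameter can be tuned exactly in polynomial time, while tuning one Lasso parameter is NP-hard.

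Sparse approximation of convex combinations gives additive approximation schemes for some nonconvex problems [Ba], with exponents that depend on norm bounds for the data. Basu, Kothari, Meka and Tudose [BKMT] proved that every energy $|\cdot|_\sigma^2$ agrees up to a factor $1\pm\varepsilon$ with one involving $O(\varepsilon^{-2}\log n)$ shifts. An exhaustive search based on their theorem has to inspect $n^{O(\varepsilon^{-2}\log n)}$ supports, and counting these suggests $\log^2n$ training signals. Our results remove this additional logarithm and do not use sparsification.

On the statistical side, [ADLRS] gives dimension independent bounds, with constants that depend on the operator, the covariances, or an a priori compactness assumption. The general bounds for hyperparameter tuning in [NN] are at least linear in the number of parameters.

Several ideas in the proofs are borrowed. Sampling constraints and counting violators goes back to Clarkson [Cl] and to Karger, Klein and Tarjan [KKT]. Conditioning on the survival of an optimum, and deducing a counting bound from this, is the principle of the contraction algorithm [KS]. Entropy bounds for Fourier coefficients are used to prove Chang's lemma in [IMR, Le]. We also use a leave-one-out argument as for support vector machines [VC], a change of measure as in PAC-Bayesian margin bounds [Mc], and symmetrization with an offset [LRS]. To our knowledge, the multiscale construction in Section 2.2 and the sampling theorem are new.

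## 2 Nonlocal energies and their symbols

### 2.1 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants, and $x_+=\max\{x,0\}$ is applied componentwise. Let $\widehat G$ be the set of characters of $G$, and let $\hat u$ be the unitary Fourier transform of $u$. By Plancherel's theorem,

$$
|u|_\sigma^2=\sum_{\xi\in\widehat G}\psi_\sigma(\xi)|\hat u(\xi)|^2,\qquad \psi_\sigma(\xi):=\sum_{h\in G}\sigma(h)\big(1-\operatorname{Re}\xi(h)\big).
$$

We call $\psi_\sigma$ the *symbol* of $\sigma$. The symbols of all weights form a convex cone $\mathcal K$.

Put $\phi_\xi:=(1-\operatorname{Re}\xi)/2$, which takes values in $[0,1]$. For an even probability vector $\nu$ on $G$ let

$$
w(\nu,\xi):=\sum_h\nu(h)\phi_\xi(h).
$$

For $\psi=\psi_\sigma$, the even probability vector $\nu_\psi:=e^{-\sum_h\sigma(h)}\sum_{k\ge0}\sigma^{*k}/k!$ satisfies $\sum_h\nu_\psi(h)\xi(h)=e^{-\psi(\xi)}$. Hence

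$$
w(\nu_\psi*\nu,\xi)=\tfrac12\big(1-e^{-\psi(\xi)}\big)+e^{-\psi(\xi)}w(\nu,\xi). \tag{2.1}
$$

We write $H$ for entropy and $D$ for relative entropy. The following standard facts will be used.

**(F1)** If $\pi$ maximizes $H$ on a closed convex set $\mathcal M$ of probability vectors, then $D(\nu\|\pi)\le H(\pi)-H(\nu)$ for all $\nu\in\mathcal M$ [Cs]. By Pinsker's inequality, $2\,|w(\nu,\xi)-w(\pi,\xi)|^2\le D(\nu\|\pi)$.

**(F2)** For probability measures $P,Q$ and bounded measurable $\Phi$ we have $\int\Phi\,dQ\le\log\int e^\Phi dP+D(Q\|P)$ [BLM]. Relative entropy is additive over countable products.

**(F3)** Let $\Pi$ be a Poisson process with finite nonatomic intensity $\mu$. For bounded measurable $g$ and nonnegative measurable $f$ we have [LP]

$$
\mathbb E\exp\Big(-\sum_{p\in\Pi}g(p)\Big)=\exp\Big(-\int(1-e^{-g})\,d\mu\Big),\qquad \mathbb E\sum_{p\in\Pi}f(p,\Pi\setminus\{p\})=\mathbb E\int f(p,\Pi)\,d\mu(p).
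$$

### 2.2 A stability property

We regard a point $p=(\xi,\theta)$ of $X:=\widehat G\times(0,\infty)$ as the constraint $\psi(\xi)\le\theta$. Its *level* is $j(\theta):=\lfloor\log_2\theta\rfloor$. For a finite set $\Pi\subset X$ let

$$
\mathcal K(\Pi):=\{\psi\in\mathcal K:\ \psi(\xi)\le\theta\text{ for all }(\xi,\theta)\in\Pi\}.
$$

**Definition 2.1 (maximal entropy distributions).** For $j\in\mathbb Z$ let $\mathcal M_j(\Pi)$ be the set of even probability vectors $\nu$ with

$$
w(\nu,\xi)\le2^{-j}\theta\quad\text{for all }(\xi,\theta)\in\Pi.
$$

We denote by $\pi_j=\pi_j(\Pi)$ the unique maximizer of $H$ on $\mathcal M_j(\Pi)$, and put $H_j:=H(\pi_j)$.

The sets $\mathcal M_j$ contain the point mass at $0$ and decrease with $j$. Thus $H_j\in[0,\log n]$ is nonincreasing, and

$$
\sum_{j\in\mathbb Z}(H_j-H_{j+1})\le\log n. \tag{2.2}
$$

All levels share this one budget. This is why no range of scales will appear in our estimates.

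**Lemma 2.2.** *Let $\psi\in\mathcal K(\Pi)$, let $\ell\ge1$ be an integer, and put $\nu_j:=\nu_{2^{-j}\psi}*\pi_{j+\ell}$. Then*

$$
\sum_{j\in\mathbb Z}D(\nu_j\|\pi_j)\le\ell\log n.
$$

*Proof.* For $(\xi,\theta)\in\Pi$, (2.1) gives $w(\nu_j,\xi)\le2^{-j-1}\theta+2^{-j-\ell}\theta\le2^{-j}\theta$. Thus $\nu_j\in\mathcal M_j$. Convolution does not decrease entropy, so $H(\nu_j)\ge H_{j+\ell}$. By (F1), $D(\nu_j\|\pi_j)\le H_j-H_{j+\ell}$. Now sum over $j$ and use (2.2). ∎

The next lemma states that only few constraints are noticeably violated when they are left out. For $i\ge1$ define

$$
A_i(\Pi):=\big\{(\xi,\theta)\in X:\ w(\pi_{j(\theta)+i}(\Pi),\xi)>2^{2-i}\big\}.
$$

**Lemma 2.3 (stability).** *At most $\frac12\,4^i\log n$ points $p\in\Pi$ satisfy $p\in A_i(\Pi\setminus\{p\})$.*

*Proof.* Fix $j$, and for $p=(\xi_p,\theta_p)\in\Pi$ let $a_{j,p}:=2^{-j}\theta_p$. The point mass at $0$ satisfies all inequalities defining $\mathcal M_j$ strictly. Hence there are Lagrange multipliers $\lambda_p\ge0$ such that

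$$
H(\nu)\le H_j+\sum_{p\in\Pi}\lambda_p\big(w(\nu,\xi_p)-a_{j,p}\big) \tag{2.3}
$$

for all even probability vectors $\nu$. The choice $\nu=\pi_{j+1}$ yields

$$
\sum_p\lambda_pa_{j,p}\le2(H_j-H_{j+1}).
$$

Next let $\pi':=\pi_j(\Pi\setminus\{p\})$ and $v_{j,p}:=(w(\pi',\xi_p)-a_{j,p})_+$. Since $\pi_j\in\mathcal M_j(\Pi\setminus\{p\})$, we obtain from (F1), and from (2.3) with $\nu=\pi'$, that

$$
2v_{j,p}^2\le D(\pi_j\|\pi')\le H(\pi')-H_j\le\lambda_pv_{j,p}.
$$

Thus $v_{j,p}\le\lambda_p/2$. Together with (2.2) this gives $\sum_j\sum_pa_{j,p}v_{j,p}\le\log n$.

If $p\in A_i(\Pi\setminus\{p\})$ and $j=j(\theta_p)+i$, then $2^{-i}\le a_{j,p}<2^{1-i}$, and hence $v_{j,p}>2^{1-i}$. Each such point therefore contributes at least $2\cdot4^{-i}$ to the double sum. ∎

### 2.3 Random bounds on the symbol

Fix arbitrary numbers $c_\xi\ge0$ and $d_\xi>0$, and define

$$
\beta_\xi(t):=\frac{c_\xi\,t}{d_\xi+t},\qquad\beta(\psi):=\big(\beta_\xi(\psi(\xi))\big)_{\xi\in\widehat G}. \tag{2.4}
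$$

In Section 3, the vector $\beta(\psi)$ will describe the loss of signal caused by regularization.

Let $\mu$ be the finite measure on $X$ with $\mu(\{\xi\}\times(0,t])=\beta_\xi(t)^2$. Its density is $2c_\xi^2d_\xi t/(d_\xi+t)^3$. Writing $\lambda A:=\{(\xi,\lambda\theta):(\xi,\theta)\in A\}$, we therefore have

$$
\mu(\lambda A)\le\lambda^2\mu(A)\qquad\text{for }\lambda\ge1\text{ and measurable }A\subset X. \tag{2.5}
$$

For $\alpha\in(0,1]$ put

$$
\kappa=\kappa(\alpha):=C_0\,\alpha^{-4}\log^2(2/\alpha)\,\log n,
$$

where the absolute constant $C_0\ge1$ is determined by the following proof.

**Proposition 2.4.** *Let $\psi^*\in\mathcal K$ and $b:=\|\beta(\psi^*)\|^2$. Let $\mu'$ be the restriction of $\mu$ to $\{\theta\ge\psi^*(\xi)\}$, and let $\Pi$ be a Poisson process with intensity $\mu'$. Define*

$$
\Gamma(\psi):=\mu'\{(\xi,\theta):(1+\alpha)\theta\le\psi(\xi)\}=\sum_\xi\Big(\beta_\xi\big(\tfrac{\psi(\xi)}{1+\alpha}\big)^2-\beta_\xi(\psi^*(\xi))^2\Big)_+ .
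$$

*Then $\mathbb E\sup_{\psi\in\mathcal K(\Pi)}\Gamma(\psi)\le\alpha^2(b+\kappa)$.*

*Proof.* The supremum can be restricted to symbols of rational weights, so it is measurable. Note that $\mu-\mu'$ has mass $b$.

Write $\Pi=\Pi_1\cup\Pi_2$ with independent Poisson processes of intensity $\mu'/2$. We use $\Pi_1$ to construct reference distributions, and $\Pi_2$ to test against them. Put $\pi_j:=\pi_j(\Pi_1)$, $A_i:=A_i(\Pi_1)$, and

$$
\Delta:=\alpha/180,\qquad\eta:=10^{-4}\alpha^2,\qquad\ell:=\lceil\log_2(4/\Delta)\rceil,\qquad J:=\lceil\Delta^{-2}\log(22^5/\eta)\rceil .
$$

**Step 1: the reference distributions.** By Lemma 2.3 and (F3),

$$
\mathbb E\,\mu'(A_i)\le4^i\log n. \tag{2.6}
$$

Let $v(\xi,\theta):=w(\pi_{j(\theta)+\ell},\xi)\in[0,1]$. For $i\ge\ell$ we have $\{v>2^{2-i}\}=2^{i-\ell}A_i$. Thus (2.5) and (2.6) imply

$$
\mathbb E\,\mu\{v>2^{2-i}\}\le4^{i-\ell}(4^i\log n+b)\le16^{i-\ell}(4^\ell\log n+b).
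$$

Since $\ell\ge3$, we have $v^5\le\sum_{i\ge\ell}32^{\ell-i}\,\mathbf 1\{v>2^{2-i}\}$. Consequently,

$$
\mathbb E\int v^5\,d\mu\le2\,(4^\ell\log n+b). \tag{2.7}
$$

**Step 2: a test for violated constraints.** Consider arrays $Z=(Z_{j,k})$ of elements of $G$, indexed by $j\in\mathbb Z$ and $1\le k\le J$. Let $P$ be the product measure under which $Z_{j,k}$ has law $\pi_j$. For $\psi\in\mathcal K(\Pi)$ let $Q_\psi$ be the product measure under which $Z_{j,k}$ has law $\nu_j=\nu_{2^{-j}\psi}*\pi_{j+\ell}$. By Lemma 2.2,

$$
D(Q_\psi\|P)\le J\ell\log n. \tag{2.8}
$$

Let $p=(\xi,\theta)\in X$, $j=j(\theta)$, and $x:=2^{-j}\theta\in[1,2)$. With the threshold $T:=\frac12(1-e^{-x})+2\Delta\ge\frac14$, define

$$
I_Z(p):=\mathbf 1\Big\{\frac1J\sum_{k=1}^J\phi_\xi(Z_{j,k})\ge T\Big\},\qquad U_Z(p):=\prod_{k=1}^5\phi_\xi(Z_{j,k}),\qquad g_Z:=I_Z-\eta U_Z .
$$

Put $w_\psi(p):=w(\nu_j,\xi)$. Then $\int U_Z(p)\,dQ_\psi=w_\psi(p)^5$. By (2.1),

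$$
0\le w_\psi(p)-\tfrac12\big(1-e^{-x\psi(\xi)/\theta}\big)\le v(p). \tag{2.9}
$$

We claim that

$$
\int I_Z(p)\,dQ_\psi\ge\tfrac12\qquad\text{if }\psi(\xi)\ge(1+\alpha)\theta, \tag{2.10}
$$

$$
\int g_Z(p)\,dQ_\psi\le0\qquad\text{if }\psi(\xi)\le\theta\text{ and }p\notin A_\ell. \tag{2.11}
$$

In the first case we use

$$
\tfrac12\big(e^{-x}-e^{-(1+\alpha)x}\big)\ge\tfrac12\alpha xe^{-2x}\ge\alpha e^{-4}\ge3\Delta .
$$

By (2.9) this gives $w_\psi(p)\ge T+\Delta$, and (2.10) follows from Hoeffding's inequality.

In the second case $v(p)\le\Delta$, so that $w:=w_\psi(p)\le T-\Delta$. Hoeffding's inequality gives

$$
\int I_Z(p)\,dQ_\psi\le e^{-2J\Delta^2}\le22^{-5}\eta .
$$

This is at most $\eta w^5$ if $w\ge1/22$. If $w<1/22$, we use $T\ge1/4$ and Chernoff's inequality to obtain

$$
\int I_Z(p)\,dQ_\psi\le(4ew)^{J/4}\le(11w)^5\,2^{5-J/4}\le22^5e^{-2J\Delta^2}w^5\le\eta w^5 .
$$

This proves (2.11).

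**Step 3: change of measure.** Define

$$
\Phi(Z):=\frac12\int(1-e^{-g_Z})\,d\mu'-\sum_{p\in\Pi_2}g_Z(p),\qquad\Lambda:=\log\int e^{\Phi}\,dP .
$$

Neither quantity depends on $\psi$. Both are bounded in absolute value by $\mu'(X)+|\Pi_2|$. Since $P$ depends only on $\Pi_1$, (F3) gives $\mathbb Ee^\Lambda=1$, and hence $\mathbb E\Lambda\le0$.

By distinguishing the cases $I_Z=0$ and $I_Z=1$ we see that $1-e^{-g_Z}\ge\frac12I_Z-2\eta U_Z$. Every $\psi\in\mathcal K(\Pi)$ satisfies the constraints in $\Pi_2$. Hence (2.10), (2.11) and $g_Z\le1$ yield

$$
\int\Phi\,dQ_\psi\ge\frac18\Gamma(\psi)-\eta\int w_\psi^5\,d\mu-|\Pi_2\cap A_\ell| .
$$

By (F2) and (2.8) we conclude that, for all $\psi\in\mathcal K(\Pi)$ simultaneously,

$$
\frac18\Gamma(\psi)\le\eta\int w_\psi^5\,d\mu+|\Pi_2\cap A_\ell|+\Lambda+J\ell\log n. \tag{2.12}
$$

**Step 4: absorption.** By (2.9), $w_\psi\le\min\{\psi(\xi)/\theta,1\}+v$. We split the range $\theta>\psi(\xi)$ into dyadic intervals and use (2.5). This gives

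$$
\int\min\{\psi(\xi)/\theta,1\}^5\,d\mu\le\Big(1+\sum_{i\ge0}32^{-i}4^{i+1}\Big)\|\beta(\psi)\|^2\le6\|\beta(\psi)\|^2\le24\big(\Gamma(\psi)+b\big).
$$

The last inequality holds because $\beta(\psi)\le2\beta(\psi/(1+\alpha))$. It follows that

$$
\int w_\psi^5\,d\mu\le384\big(\Gamma(\psi)+b\big)+16\int v^5\,d\mu .
$$

Since $384\eta\le1/16$, the resulting multiple of $\Gamma(\psi)$ can be absorbed in the left-hand side of (2.12). The remaining terms do not depend on $\psi$. Taking expectations and using (2.6) and (2.7), we obtain

$$
\mathbb E\sup_{\psi\in\mathcal K(\Pi)}\Gamma(\psi)\le16\cdot416\,\eta b+C(4^\ell+J\ell)\log n\le\alpha^2b+C\alpha^{-2}\log^2(2/\alpha)\log n .
$$

This is the assertion. ∎

**Theorem 2.5 (sampling).** *Let $\rho>0$ and $\alpha\in(0,1]$. Let $\theta_\xi\in(0,\infty]$, $\xi\in\widehat G$, be independent with*

$$
\mathbb P(\theta_\xi>t)=\exp\big(-\kappa\rho^{-2}\beta_\xi(t)^2\big),\qquad t\ge0. \tag{2.13}
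$$

*Let $\psi^*\in\mathcal K$ satisfy $\|\beta(\psi^*)\|\le\rho$. Then with probability at least $\frac12e^{-\kappa}$ both of the following statements hold:*

*i) $\psi^*\le\theta$;*

*ii) every $\psi\in\mathcal K$ with $\psi\le(1+\alpha)\theta$ satisfies $\|(\beta(\psi)-\beta(\psi^*))_+\|\le11\alpha\rho$.*

*Proof.* After multiplying $\rho$ and all $c_\xi$ by a common factor, we may assume that $\rho^2=\kappa$. Then $\theta_\xi$ can be realized as the lowest point in $\{\xi\}\times(0,\infty)$ of a Poisson process with intensity $\mu$, with $\theta_\xi=\infty$ if there is no such point.

With probability $e^{-b}\ge e^{-\kappa}$ this process has no point below the graph of $\psi^*$. In that case i) holds. The remaining part $\Pi$ of the process is independent of this event and has intensity $\mu'$. By Proposition 2.4 and Markov's inequality, $\Gamma\le4\alpha^2\rho^2$ on $\mathcal K(\Pi)$ with probability at least $1/2$.

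Suppose that both events occur, and let $\psi\le(1+\alpha)\theta$. Then $\psi/(1+\alpha)\in\mathcal K(\Pi)$. Put $\psi':=\psi/(1+\alpha)^2$. Since $(s-t)_+^2\le(s^2-t^2)_+$ for $s,t\ge0$, we have

$$
\|(\beta(\psi')-\beta(\psi^*))_+\|\le2\alpha\rho .
$$

Moreover $\beta(\psi)\le(1+3\alpha)\beta(\psi')$. The norm in ii) is therefore at most $(1+3\alpha)2\alpha\rho+3\alpha\rho\le11\alpha\rho$. ∎

**Corollary 2.6 (packing).** *Let $\psi^1,\dots,\psi^M\in\mathcal K$ satisfy $\|\beta(\psi^i)\|\le\rho$ and $\|\beta(\psi^i)-\beta(\psi^k)\|>16\alpha\rho$ for $i\ne k$. Then $M\le2e^{\kappa}$.*

*Proof.* Suppose that i) and ii) hold for the same $\theta$ with $\psi^*=\psi^i$ and with $\psi^*=\psi^k$. Then $\|\beta(\psi^i)-\beta(\psi^k)\|\le11\sqrt2\,\alpha\rho$, so $i=k$. The $M$ events provided by Theorem 2.5 are therefore disjoint. ∎

## 3 Translation invariant case

### 3.1 Problem setting

In this section we make the following assumption.

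**Assumption 3.1.** The operator $S^*S$ commutes with the translations of $G$.

Examples are denoising, deconvolution, and reconstruction from incomplete Fourier data. A further example is source identification for difference equations with constant coefficients, which includes the periodic version of the test problem in [HK].

Let $r_\xi\ge0$ be the eigenvalue of $S^*S$ at the character $\xi$. If $r_\xi>0$, put

$$
t_\xi(x):=\frac{r_\xi}{r_\xi+x},\qquad z_\xi:=\frac{\widehat{S^*y_\delta}(\xi)}{r_\xi}.
$$

If $r_\xi=0$, put $t_\xi:=0$ and $z_\xi:=0$. The normal equations of (P($\sigma$)) show that $u_\sigma(y_\delta)$ has the Fourier coefficients $t_\xi(\psi_\sigma(\xi))z_\xi$. In particular,

$$
B(\sigma)=\sum_\xi\mathbb E|\hat u^\dagger(\xi)|^2\,\big(1-t_\xi(\psi_\sigma(\xi))\big)^2\le\mathbb E\|u^\dagger\|^2. \tag{3.1}
$$

We call the data *uncorrelated* if the noise $e:=y_\delta-Su^\dagger$ satisfies $\mathbb E[e\otimes u^\dagger]=0$. In that case

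$$
F(\sigma)=B(\sigma)+\mathbb E\|u_\sigma(e)\|^2+R(\sigma)\ge B(\sigma). \tag{3.2}
$$

This holds for centered noise which is independent of the signal. It also holds for any finite training set in which every noise vector is used with both signs.

**Example 3.2 (local minimizers).** Let $K\ge1$ and $R=0$. Let $W_{ad}$ consist of the constant weights $x/n$ with $0\le x\le10K^2$, whose symbol equals $x$ at all nontrivial characters. Place the signal at a frequency with $r_\xi=1$ and the noise at a frequency with $r_\xi=10K$. For suitable amplitudes,

$$
F(x)=\Big(\frac x{1+x}\Big)^2+K\Big(\frac{10K}{10K+x}\Big)^2 .
$$

We have $F\ge K-1/5$ on $[0,1]$ and $F(1)>F(0)$. Thus there is a local minimizer with value at least $K-1/5$, whereas $F(10K^2)\le2$.

### 3.2 Preliminaries

We split $F$ into a convex part and a part which increases with the symbol.

**Lemma 3.3 (splitting).** *There are a continuous convex function $V\colon W_{ad}\to[0,\infty)$, a map $q\colon\mathcal K\to[0,\infty)^{\widehat G}$, and a map $\beta$ of the form (2.4), all given explicitly by the second moments of the data, such that*

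$$
F(\sigma)=V(\sigma)+\|q(\psi_\sigma)\|^2,\qquad\|\beta(\psi_\sigma)\|^2\le B(\sigma)\qquad\text{for }\sigma\in W_{ad},
$$

*and*

$$
q(\psi)\le q(\psi^*)+4\big(\beta(\psi)-\beta(\psi^*)\big)_+\qquad\text{for }\psi,\psi^*\in\mathcal K .
$$

*Proof.* Let $a_\xi:=\mathbb E|z_\xi|^2$. Put $\tau_\xi:=\mathbb E\operatorname{Re}\big(z_\xi\overline{\hat u^\dagger(\xi)}\big)/a_\xi$ if $a_\xi>0$, and $\tau_\xi:=0$ otherwise. The Cauchy–Schwarz inequality gives $a_\xi\tau_\xi^2\le\mathbb E|\hat u^\dagger(\xi)|^2$. Completing the square, we find

$$
F(\sigma)=F_0+R(\sigma)+\sum_\xi a_\xi\big(t_\xi(\psi_\sigma(\xi))-\tau_\xi\big)^2
$$

with a constant $F_0\ge0$. Define

$$
V(\sigma):=F_0+R(\sigma)+\sum_\xi a_\xi\big(t_\xi(\psi_\sigma(\xi))-\tau_\xi\big)_+^2,\qquad q_\xi(x):=\sqrt{a_\xi}\,\big(\tau_\xi-t_\xi(x)\big)_+,
$$

and $q(\psi):=(q_\xi(\psi(\xi)))_\xi$. Then $F=V+\|q\|^2$. The function $V$ is convex, since $t_\xi$ is convex and $s\mapsto s_+^2$ is convex and nondecreasing.

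If $\tau_\xi\le0$, then $q_\xi=0$, and we take $c_\xi=0$, $d_\xi=1$. Otherwise we take

$$
c_\xi:=\sqrt{a_\xi}\,\min\{\tau_\xi,1\},\qquad d_\xi:=r_\xi/\min\{\tau_\xi,1\}.
$$

Since $d_\xi\ge r_\xi$, we have $\beta_\xi^2\le\mathbb E|\hat u^\dagger(\xi)|^2(1-t_\xi)^2$. Thus $\|\beta(\psi_\sigma)\|^2\le B(\sigma)$ by (3.1).

Wherever $q_\xi(x)>0$, we have $r_\xi+x\ge d_\xi$, and hence $d_\xi+x\le2(r_\xi+x)$. At such points,

$$
0\le q_\xi'(x)=\frac{\sqrt{a_\xi}\,r_\xi}{(r_\xi+x)^2}\le\frac{4\sqrt{a_\xi}\,r_\xi}{(d_\xi+x)^2}=4\beta_\xi'(x).
$$

So $0\le q_\xi'\le4\beta_\xi'$ almost everywhere, and integration gives the last claim. ∎

### 3.3 Computation of global solutions

The method replaces the nonconvex term $\|q\|^2$ by random upper bounds on the symbol. By scaling the data and $R$, we may assume that $\mathbb E\|u^\dagger\|^2\le1$.

**Algorithm.** Given $\varepsilon\in(0,1]$ and an integer $L\ge1$, let $\alpha:=\varepsilon/88$ and $\kappa:=\kappa(\alpha)$. Take $V$ and $\beta$ from Lemma 3.3. For each $\rho\in\{1,2^{-1},\dots,2^{-L}\}$ perform the following two steps $\lceil2Le^\kappa\rceil$ times independently.

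1. Draw $\theta$ according to (2.13).
2. Consider the convex problem
$$
\min_{\sigma\in W_{ad}}V(\sigma)\quad\text{subject to}\quad\psi_\sigma\le\theta. \tag{3.3}
$$
If it is feasible, store an approximate solution. By this we mean any $\sigma\in W_{ad}$ with $\psi_\sigma\le(1+\alpha)\theta$ for which $V(\sigma)$ exceeds the optimal value of (3.3) by at most $4^{-L}$.

Return a stored weight $\hat\sigma$ with the least value of $F$. If nothing was stored, return any element of $W_{ad}$.

**Theorem 3.4 (global optimality).** *Let Assumption 3.1 hold, and let $\mathbb E\|u^\dagger\|^2\le1$. The algorithm solves at most $L^2\,n^{C\varepsilon^{-4}\log^2(2/\varepsilon)}$ convex problems. With probability at least $1-e^{-L}$,*

$$
F(\hat\sigma)^{1/2}\le\min_{\sigma\in W_{ad}}\big(F(\sigma)^{1/2}+\varepsilon B(\sigma)^{1/2}\big)+2^{1-L}. \tag{3.4}
$$

*For uncorrelated data this implies*

$$
F(\hat\sigma)^{1/2}\le(1+\varepsilon)\min_{\sigma\in W_{ad}}F(\sigma)^{1/2}+2^{1-L}.
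$$

*Proof.* The number of problems is $(L+1)\lceil2Le^\kappa\rceil$, which gives the first claim.

Let $\sigma^*$ attain the minimum in (3.4), and put $\psi^*:=\psi_{\sigma^*}$. Let $\rho$ be the smallest number in the list with $\rho\ge B(\sigma^*)^{1/2}$. It exists by (3.1), and

$$
\|\beta(\psi^*)\|\le\rho\le2B(\sigma^*)^{1/2}+2^{-L}.
$$

Each draw for this $\rho$ satisfies i) and ii) of Theorem 2.5 with probability at least $\frac12e^{-\kappa}$. With probability at least $1-e^{-L}$, one of the draws does so.

For such a draw, $\sigma^*$ is feasible for (3.3). The stored weight $\sigma$ therefore satisfies

$$
V(\sigma)^{1/2}\le V(\sigma^*)^{1/2}+2^{-L}.
$$

By ii) and Lemma 3.3 it also satisfies

$$
\|q(\psi_\sigma)\|\le\|q(\psi^*)\|+44\alpha\rho .
$$

Since $44\alpha=\varepsilon/2$, the triangle inequality in $\mathbb R^2$ gives

$$
F(\hat\sigma)^{1/2}\le F(\sigma)^{1/2}\le F(\sigma^*)^{1/2}+2^{-L}+\tfrac12\varepsilon\rho\le F(\sigma^*)^{1/2}+\varepsilon B(\sigma^*)^{1/2}+\tfrac32\,2^{-L}.
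$$

This proves (3.4). The last assertion follows from (3.2). ∎

**Remark 3.5 (running time).** Suppose that $W_{ad}$ is a rational polytope and that $R$ is a convex quadratic function with rational coefficients. Suppose also that $S$ and the training set have rational coordinates with respect to the real orthonormal Fourier basis.

Round the coefficients $1-\operatorname{Re}\xi(h)$ downward and the bounds $\theta_\xi$ upward, with relative error at most $\alpha/4$. This produces a rational polytope which contains the feasible set of (3.3) and on which $\psi_\sigma\le(1+\alpha)\theta$. The function $V$ has a Lipschitz constant of polynomial bit size. Hence the ellipsoid method [GLS] performs step 2 in polynomial time.

For fixed $\varepsilon$, the total running time is thus polynomial in $L$ and in the size of the input.

### 3.4 Size of the training set

Now let $\|u^\dagger\|\le1$ almost surely, and let the noise be centered and independent of $u^\dagger$. The covariance of the noise is assumed to be known, as it is for simulated measurements. The law of $u^\dagger$ is unknown and arbitrary.

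Given independent copies $u_1,\dots,u_m$ of $u^\dagger$, let $F_m$ and $B_m$ be defined like $F$ and $B$, with the empirical law in place of the law of $u^\dagger$. These data are uncorrelated. Thus Theorem 3.4 produces, with high probability, an element of

$$
W_m:=\Big\{\sigma\in W_{ad}:\ F_m(\sigma)\le(1+\varepsilon)\min_{W_{ad}}F_m+\frac1m\Big\}.
$$

**Theorem 3.6 (generalization).** *Let Assumption 3.1 hold, and let $\varepsilon\in(0,1]$. Then*

$$
\mathbb E\max_{\sigma\in W_m}F(\sigma)\le(1+\varepsilon)^2\min_{\sigma\in W_{ad}}F(\sigma)+C\varepsilon^{-5}\log^2(2/\varepsilon)\,\frac{\log n}m .
$$

*Proof.* Let $\Psi:=\max_{\sigma\in W_{ad}}\big(B(\sigma)-(1+\varepsilon)B_m(\sigma)\big)$, and let $\sigma^*$ minimize $F$. By (3.2), $F-B=F_m-B_m\ge0$. Hence every $\sigma\in W_m$ satisfies

$$
F(\sigma)\le(1+\varepsilon)F_m(\sigma)+\Psi\le(1+\varepsilon)^2F_m(\sigma^*)+\frac2m+\Psi .
$$

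Since $\mathbb EF_m(\sigma^*)=F(\sigma^*)$, it remains to estimate $\mathbb E\Psi$.

**Step 1: symmetrization.** Put $b_i(\sigma):=\|u_\sigma(Su_i)-u_i\|\in[0,1]$ and $b:=(b_1,\dots,b_m)$. Define $b_i'$ in the same way for an independent second sample. By Jensen's inequality,

$$
m\,\mathbb E\Psi\le\mathbb E\max_\sigma\sum_i\Big[\big(1+\tfrac\varepsilon2\big)(b_i'^2-b_i^2)-\tfrac\varepsilon2(b_i'^2+b_i^2)\Big].
$$

Exchanging the two samples at random multiplies the differences by independent random signs $\omega_i$. With $\lambda:=\varepsilon/12$ this gives

$$
m\,\mathbb E\Psi\le3\,\mathbb E\max_\sigma\Big(\sum_i\omega_ib_i(\sigma)^2-4\lambda\|b(\sigma)\|^2\Big)_+. \tag{3.5}
$$

**Step 2: finite nets.** Fix the sample. Define $\beta$ by $c_\xi^2=\sum_i|\hat u_i(\xi)|^2$ and $d_\xi=r_\xi$ if $r_\xi>0$, and by $c_\xi=0$ otherwise. By the formula in (3.1) and the reverse triangle inequality,

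$$
\|\beta(\psi_\sigma)\|\le\|b(\sigma)\|,\qquad\|b(\sigma)-b(\sigma')\|\le\|\beta(\psi_\sigma)-\beta(\psi_{\sigma'})\| .
$$

Let $\alpha:=\lambda/32$ and $\rho_k^2:=2^{k+1}/\lambda^2$ for $k\ge0$. Choose a maximal subset $\mathcal N_k$ of $\{\sigma\in W_{ad}:\|b(\sigma)\|\le\rho_k\}$ whose vectors $\beta(\psi_\sigma)$ have mutual distances greater than $16\alpha\rho_k$. By Corollary 2.6, $|\mathcal N_k|\le2e^{\kappa(\alpha)}$. Put

$$
M_k:=\max_{\sigma\in\mathcal N_k}\sum_i\omega_ib_i(\sigma)^2,
$$

with $M_k=-\infty$ if $\mathcal N_k$ is empty.

Given $\sigma$, let $k$ be minimal with $\|b(\sigma)\|\le\rho_k$. Then $\|b(\sigma)\|^2\ge(\rho_k^2-\rho_0^2)/2$. By maximality of $\mathcal N_k$ and the Cauchy–Schwarz inequality,

$$
\sum_i\omega_ib_i(\sigma)^2\le M_k+16\alpha\rho_k\cdot2\rho_k=M_k+\lambda\rho_k^2 .
$$

The expression in parentheses in (3.5) is therefore at most $M_k-\lambda\rho_k^2+4/\lambda$.

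**Step 3: exponential moments.** On $\mathcal N_k$ we have $\sum_ib_i^4\le\rho_k^2$. Taking the expectation over the signs, we get

$$
\mathbb E_\omega e^{\lambda(M_k-\lambda\rho_k^2)}\le2e^{\kappa(\alpha)}e^{-\lambda^2\rho_k^2/2}=2e^{\kappa(\alpha)}e^{-2^k}.
$$

Since $\sum_ke^{-2^k}<1$, Jensen's inequality yields

$$
\mathbb E_\omega\sup_k(M_k-\lambda\rho_k^2)_+\le\lambda^{-1}\log\big(1+2e^{\kappa(\alpha)}\big).
$$

Thus $m\,\mathbb E\Psi\le C\kappa(\alpha)/\varepsilon$, which completes the proof. ∎

For small fixed $\varepsilon$, no method of learning achieves a remainder of smaller order.

**Proposition 3.7.** *Let $G=\mathbb Z_n$ with $n\ge4$, $S=I$, $R=0$, and $W_{ad}=\{0\le\sigma\le2\}$. Put $k:=\min\{m,\lfloor\log_4n\rfloor\}$. There is a noise distribution with the following property. For every rule which assigns a weight $\hat\sigma$ to $u_1,\dots,u_m$, there is a law of $u^\dagger$ on the unit ball with*

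$$
\mathbb EF(\hat\sigma)\ge\frac{19}{18}\min_{W_{ad}}F+\frac k{256\,m}.
$$

*Proof.* For $0\le i<k$ let $f_i$ be the normalized cosine of frequency $4^i$, and put $v:=1/(4m)$. The noise is $\sqrt v\sum_i\gamma_if_i$ with independent standard normal $\gamma_i$.

For $\omega\in\{\pm1\}^k$ we generate $u^\dagger$ as follows. Draw an index which equals each $i<k$ with probability $v$ and is void otherwise. Put $u^\dagger=f_i$ if the index is $i$ and $\omega_i=1$, and put $u^\dagger=0$ in all other cases. With $t_i:=1/(1+\psi_\sigma(4^i))$ we have

$$
F(\sigma)=v\sum_i\big(\mathbf 1\{\omega_i=1\}(1-t_i)^2+t_i^2\big).
$$

The sums $\sum_i\delta_i4^i$ with $\delta_i\in\{-1,0,1\}$ are distinct modulo $n$. Hence the Riesz product

$$
\sigma(h)=\frac2n\prod_i\big(1+\omega_i\cos(2\pi4^ih/n)\big),
$$

which belongs to $W_{ad}$, has $\psi_\sigma(4^i)=2-\omega_i$. For uniformly distributed $\omega$, the mean of $\min F$ is thus at most $\frac12(\frac12+\frac1{16})kv=\frac9{32}kv$.

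With probability at least $3/4$, the index $i$ is never drawn in the training set. In that case $\hat\sigma$ is independent of $\omega_i$, and the $i$-th summand has conditional mean at least $\min_t\big(\frac12(1-t)^2+t^2\big)=\frac13$. Otherwise its conditional mean is at least $\frac14$. The mean of $F(\hat\sigma)$ is therefore at least $\frac{10}{32}kv$.

It follows that $\mathbb EF(\hat\sigma)-\frac{19}{18}\min F\ge kv/64$ for some $\omega$. ∎

**Remark 3.8.** Suppose that $\sigma$ may change sign, subject only to $\psi_\sigma\ge0$. Then the symbol can be prescribed freely at all frequencies $0<\xi<n/2$, and the same proof applies with $k=\min\{m,\lfloor(n-1)/2\rfloor\}$. Nonnegativity of the weight thus reduces the required number of training signals from order $n$ to order $\log n$.

## 4 Limits of global solvability

In this section inputs are encoded as in Remark 3.5, $G=\mathbb Z_n$, and $R=0$. The measurements are exact, so the data are uncorrelated and $B=F$.

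### 4.1 Dependence on the accuracy

Under the exponential time hypothesis (ETH), there is no function $f$ such that the existence of an independent set of size $k$ in a graph with $M$ vertices can be decided in time $f(k)M^{o(k)}$ [CHKX]. The same holds for randomized algorithms under the randomized form of ETH.

**Proposition 4.1.** *Let $S=I$, let the training set consist of one pair, and let $W_{ad}$ be a polytope which is part of the input. Consider the task of finding $\hat\sigma\in W_{ad}$ with $F(\hat\sigma)\le(1+\varepsilon)\min F$. Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time polynomial in the input size and $1/\varepsilon$. Under ETH, it cannot be done in time $f(\varepsilon)\,n^{o(\varepsilon^{-1/4})}$, even for inputs of size polynomial in $n$.*

*Proof.* Consider a graph on $\{1,\dots,M\}$, where we may assume $M\ge2k$. Let $\mathcal P$ be the set of $x\in[0,1/k]^M$ with $\sum_vx_v=1$ and $x_v+x_{v'}\le1/k$ for all edges $vv'$. It contains the uniform vector, and $\|x\|^2\le1/k$ on $\mathcal P$. Equality is attained if there is an independent set of size $k$.

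Conversely, the set $\{v:x_v>1/(2k)\}$ is always independent. If it has fewer than $k$ elements, then the other vertices carry mass at least $1/k$. In that case

$$
\|x\|^2\le\frac1k-\frac1{2k^2}. \tag{4.1}
$$

Let $n:=2M+1$ and $\eta\in(0,1/2]$. Let $W_{ad}$ consist of the weights

$$
\sigma_x(h)=\frac{1-\eta}n+\frac\eta2x_{|h|},\qquad|h|\le M,\quad x\in\mathcal P,
$$

where $x_0:=0$. For $\xi\ne0$ the symbol is $1-\eta\tilde x(\xi)$, with $\tilde x(\xi):=\sum_vx_v\cos(2\pi v\xi/n)$. We have

$$
|\tilde x|\le1,\qquad\sum_{\xi\ne0}\tilde x(\xi)=-1,\qquad\sum_{\xi\ne0}\tilde x(\xi)^2=\frac n2\|x\|^2-1 .
$$

Let all real Fourier coefficients of $u^\dagger=y_\delta$ equal $1/n$. The function $g(s)=s^2/(1+s)^2$ satisfies $g(1-s)=\frac14-\frac s4-\frac{s^2}{16}+O(|s|^3)$. Therefore

$$
nF(\sigma_x)=\frac1n\sum_{\xi\ne0}g\big(1-\eta\tilde x(\xi)\big)=F_1-\frac{\eta^2}{32}\|x\|^2+O(\eta^3/k),
$$

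where $F_1$ does not depend on $x$.

Take $\eta=c/k$ with $c$ small, and suppose that an independent set of size $k$ exists. Then $nF(\sigma_x)$ exceeds $n\min F$ by at least $c^2k^{-4}/128$ whenever (4.1) holds. Since $nF\le1$, any solution with accuracy $\varepsilon=c^2k^{-4}/256$ violates (4.1). It thus exhibits an independent set of size $k$. Both claims follow. ∎

### 4.2 General linear forward operators

**Theorem 4.2.** *Without Assumption 3.1, it is NP-hard to approximate the optimal value of (BP) within the factor $2^n$. This holds for the admissible set $W_{ad}=\{\frac1{2n}\le\sigma\le\frac3{2n}\}$.*

*Proof.* We reduce from the following NP-complete problem [Sc]: decide whether a system of equations $x_a+x_b+x_c=1$ has a solution in $\{0,1\}^M$.

Let $n:=2M+3$. Denote the real orthonormal Fourier basis by $\mathsf c_0$ and $\mathsf c_\xi,\mathsf s_\xi$, $1\le\xi\le M+1$. Let $\Sigma(u)$ be the sum of the coefficients of $u$ along all nonconstant basis vectors, and put

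$$
Su:=\Big(\langle u,\mathsf c_0\rangle-2^n\Sigma(u),\ \big(\langle u,\mathsf c_\xi\rangle\big)_{1\le\xi\le M},\ \big(2\langle u,\mathsf s_\xi\rangle\big)_{1\le\xi\le M}\Big).
$$

For $\sigma\in W_{ad}$ and $\xi\ne0$ we have $\psi_\xi:=\psi_\sigma(\xi)\in[\frac12,\frac32]$.

**Step 1: signals encode equations.** Let

$$
u^\dagger=p_0\mathsf c_{M+1}+\sum_{\xi=1}^M(p_\xi\mathsf c_\xi+p'_\xi\mathsf s_\xi),\qquad y_\delta=Su^\dagger .
$$

The coefficient of $\mathsf c_0$ is not penalized and enters only the first component of $S$. This component is therefore fitted exactly, and the remaining lower level problem is diagonal. With $g_r(s):=s/(r+s)$ we obtain

$$
\|u_\sigma(y_\delta)-u^\dagger\|^2=4^n\Big(p_0+\sum_{\xi=1}^M\big(p_\xi g_1(\psi_\xi)+p'_\xi g_4(\psi_\xi)\big)\Big)^2+\vartheta,\qquad0\le\vartheta\le\|u^\dagger\|^2 .
$$

Thus each affine equation in the numbers $g_1(\psi_\xi)$ and $g_4(\psi_\xi)$ corresponds to one training pair.

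**Step 2: the equations.** Write $\psi_\xi=1+\delta x_\xi$ with $\delta:=1/(2n)$. For $r\in\{1,4\}$ put

$$
Y_{r,\xi}:=\frac{g_r(\psi_\xi)-g_r(1)}{g_r(1+\delta)-g_r(1)}=x_\xi+\frac{\delta\,x_\xi(1-x_\xi)}{r+\psi_\xi}.
$$

We use the equations $Y_{1,\xi}=Y_{4,\xi}$ for $1\le\xi\le M$, and $Y_{1,a}+Y_{1,b}+Y_{1,c}=1$ for each equation of the given system. Their number and their rational coefficients are bounded by a polynomial in $n$.

Suppose that $x\in\{0,1\}^M$ solves the system. The weight

$$
\sigma(h)=\frac1n\Big(1-\frac1n\sum_{\xi=1}^Mx_\xi\cos(2\pi\xi h/n)\Big)
$$

belongs to $W_{ad}$ and has $\psi_\xi=1+\delta x_\xi$. All residuals vanish, so $\min F\le\mathrm{poly}(n)$.

Conversely, suppose that for some $\sigma\in W_{ad}$ all residuals are at most $1/(200n)$ in absolute value. Then

$$
|x_\xi(1-x_\xi)|=\frac{(1+\psi_\xi)(4+\psi_\xi)}{3\delta}\,|Y_{1,\xi}-Y_{4,\xi}|\le\frac1{20}.
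$$

The distance of $Y_{1,\xi}$ from $\{0,1\}$ is at most $3|x_\xi(1-x_\xi)|\le0.15$. Rounding the numbers $Y_{1,\xi}$ therefore gives a solution of the system. Hence, if the system has no solution, then $\min F\ge4^n/\mathrm{poly}(n)$.

For large $n$ the two bounds differ by more than the factor $2^n$. ∎
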